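# Exact Parsimony of Overcomplete Systems in Lévy Adaptive B-spline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy adaptive B-spline (LABS) model of Park, Oh and Lee gives every B-spline its own knots, in the expectation that an overcomplete system is more parsimonious than a spline basis. We determine by how much. For approximating a piecewise smooth function, one B-spline of degree $k$ is asymptotically worth at least $m=\lfloor (k+3)/2\rfloor$ optimally placed knots. It is worth exactly $m$ when the $(k+1)$st derivative keeps its sign. Every two sign changes allow at most one more knot, and this bound is attained. Admitting the lower degree $k-1$ asymptotically doubles the guaranteed gain as $k$ grows, even for a function without jumps or peaks. The number $m$ also has a statistical meaning. When the derivative keeps its sign, we obtain exact constants for the logarithmic prior mass of small balls and for the risk of the posterior mean, averaged over the sample size. Overcompleteness enters the risk through the factor $m^{-(2k+2)/(2k+3)}$.

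Key words: Nonparametric Function Estimation; Overcomplete System; Free-knot Spline; Monospline; Small Ball Probability.

## 1 Introduction

Consider the recovery of a function $f$ on $[0,1]$ from the observation
$$
dY(x)=f(x)\,dx+\sigma n^{-1/2}\,dW(x), \tag{1}
$$
where $W$ is a Brownian motion and $\sigma$ is known. This is the usual idealization of regression on $n$ equally spaced points. We suppose that $f$ is smooth apart from finitely many jumps and peaks. For such functions Park, Oh and Lee (2021) proposed the LABS model, a random sum of B-splines whose knots are drawn separately for each term.

Their motive was parsimony. An ordinary spline gains one knot for each further basis function, whereas $J$ unrelated B-splines of degree $k$ have up to $(k+2)J$ knots. However, the $k+2$ knots of one B-spline share a single coefficient. We ask how many of them can be put to use, and whether the prior benefits from them.

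Three lines of research bear on this question. The first is free-knot approximation. Barrow and Smith (1978) found the exact asymptotic $L_2$ error of ordinary splines with free knots. Petrushev (1988) characterized the order of the error by Besov spaces, but results on the order cannot distinguish $J$ knots from $(k+2)J$ knots. The second is sparse representation. Rebollo-Neira and Xu (2009) observed numerically that redundant B-spline dictionaries can be much sparser than a basis. The third is the Bayesian theory of the Lévy expansions of Wolpert, Clyde and Tu (2011). Park, Oh and Lee (2021) showed that the LABS prior gives positive mass to balls around Besov functions. Oh, Park and Lee (2026) obtained contraction rates that are minimax up to logarithmic factors, with hyperparameters depending on $n$. None of these works determines the gain over free-knot splines.

The contributions of this paper are the following.

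1. We give sharp lower and upper bounds for the number of free knots that one B-spline is worth. They coincide when $f^{(k+1)}$ keeps its sign, which extends the formula of Barrow and Smith to the overcomplete system.
2. We show that mixing degrees, which was designed for jumps and peaks, can also improve the approximation of smooth parts.
3. We find the exact asymptotics of the logarithmic prior mass and of the averaged risk of the posterior mean, under the same sign condition and with fixed hyperparameters.

Section 2 reviews the model and the free-knot benchmark. Section 3 states five theorems, and Section 4 applies them to a standard test function. Section 5 lists what remains open. The proofs are collected in Appendix A.

## 2 Lévy adaptive B-splines and free-knot splines

Fix a degree $k\ge0$, write $\|\cdot\|$ for the norm of $L_2[0,1]$, and put
$$
r=k+1,\qquad m=\Big\lfloor\frac{k+3}{2}\Big\rfloor,\qquad \tau=\frac{2}{2r+1},\qquad T_t(x)=\frac{(x-t)_+^k}{k!}.
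$$
Thus $T_t^{(r)}=\delta_t$ in the sense of distributions. An *atom* is a multiple $\beta B_k(\cdot;\xi)$ of the B-spline with knots $0\le\xi_0\le\dots\le\xi_r\le1$. For distinct knots (de Boor, 2001),
$$
B_k(\cdot;\xi)=\sum_{i=0}^r w_i(\xi)T_{\xi_i},\qquad w_i(\xi)=\frac{k!\,(\xi_r-\xi_0)}{\prod_{j\ne i}(\xi_j-\xi_i)}. \tag{2}
$$
We call $\beta w_i$ the *weight* of the knot $\xi_i$. The $w_i$ alternate in sign, and $|w_i|\ge1$.

By the Hermite–Genocchi formula, $B_k(x;\xi)$ is the probability that $\sum_{i=0}^k\theta_i\xi_i\le x<\sum_{i=0}^k\theta_i\xi_{i+1}$, where $\theta$ is uniform on the simplex. Hence, for repeated knots as well,
$$
0\le B_k\le1,\qquad \|B_k(\cdot;\xi)-B_k(\cdot;\xi')\|^2\le2\max_i|\xi_i-\xi_i'|. \tag{3}
$$
A *piecewise polynomial* will always have degree at most $k$, with no continuity required at its *breaks*. Each piece is a sum of $r$ atoms, because the Bernstein polynomials of an interval are B-splines with repeated knots.

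The LABS prior $\Pi$ with the single degree $k$ is
$$
\eta=\sum_{l=1}^J\beta_lB_k(\cdot;\xi_l),\qquad J\sim\mathrm{Poi}(M),\qquad M\sim\mathrm{Ga}(a_\gamma,b_\gamma),\qquad \beta_l\overset{iid}{\sim}\mathcal N(0,\phi^2). \tag{4}
$$
Each $\xi_l$ independently consists of $k+2$ ordered uniform points of $[0,1]$. We keep all hyperparameters fixed. A fixed intercept can be absorbed into $f$.

**Definition 1.** The class $\mathcal F$ consists of the functions $f$ for which $[0,1]$ splits into finitely many intervals, on each of which $f$ is $C^r$ up to the endpoints, and for which the piecewise derivative $g=f^{(r)}$ is not identically zero. We set $g=0$ at the endpoints. Let $s\le\infty$ be the number of sign changes of $g$, ignoring zeros. Put
$$
u=\min\Big\{k+2,\Big\lfloor\frac{k+3+s}{2}\Big\rfloor\Big\},\qquad \Lambda=C_r\Big(\int_0^1|g|^\tau\Big)^{1/\tau},\qquad C_r=\frac{\sqrt{2\zeta(2r)}}{(2\pi)^r}.
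$$

Let $F_N(f)$ be the $L_2$ distance from $f$ to the splines of degree $k$ with at most $N$ interior knots, counted with multiplicity. Barrow and Smith (1978) proved that, for sufficiently smooth $f$,
$$
F_N(f)\sim\Lambda N^{-r}. \tag{5}
$$
This is our benchmark. The proofs use it only for $f(x)=x^r/r!$.

## 3 Parsimony of the LABS model

**Definition 2.** Let $S$ be a set of degrees with largest element $k$. Let $E_J(f)$ be the $L_2$ distance from $f\in\mathcal F$ to the sums of $J$ atoms with degrees in $S$. Define $G_J$ by
$$
E_J(f)=\Lambda\,(G_JJ)^{-r},
$$
and put $\underline G=\liminf G_J$ and $\overline G=\limsup G_J$.

By (5), $G_J$ is asymptotically the number of optimally placed knots that one atom replaces.

### 3.1 A single degree

**Theorem 1.** *Let $S=\{k\}$. For every $f\in\mathcal F$,*
$$
m\le\underline G\le\overline G\le u .
$$
*In particular, if $s=0$, or if $k$ is odd and $s=1$, then $E_J(f)\sim\Lambda(mJ)^{-r}$.*

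For instance, a cubic B-spline is worth at least three knots. With the same number of terms, the overcomplete system asymptotically divides the free-knot error by at least $81$, and by exactly $81$ when $f^{(4)}\ge0$.

The mechanism is visible for $k=1$. The function $(1-|2x-1|)^2$ is a mixture of hat functions with a common peak. Each hat supplies two knots of the required sign, and all the knots of the opposite sign sit at one point. In general we gather the unwanted knots near a few points and cancel them there at negligible cost. The next theorem shows that the upper bound is also sharp.

**Theorem 2.** *Let $S=\{k\}$. For every $0\le s\le k+1$ there is an $f\in\mathcal F$ such that $g$ has exactly $s$ sign changes and $\underline G=\overline G=\lfloor(k+3+s)/2\rfloor$.*

### 3.2 Mixed degrees

**Theorem 3.** *Let $S=\{k-1,k\}$ with $k\ge1$, and let $f\in\mathcal F$. Then $\overline G\le\max\{u,k+1\}\le k+2$. If $k\ge5$, then*
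$$
\underline G\ge\max\{1.04\,m,\ k-\log k-4\}.
$$

For a smooth convex function, adding step functions to hat functions gains nothing, since the worth remains $2$. For $k\ge5$, on the other hand, the rougher atoms strictly improve the approximation of the polynomial $x^{k+1}$. Its worth is asymptotic to $k/2$ with one degree and to $k$ with two.

### 3.3 Prior mass and risk

An efficient representation is of no use to a Bayesian if the prior makes it too unlikely. The next theorem shows that this does not happen. It is a quantitative form of Theorem 3 of Park, Oh and Lee (2021).

**Theorem 4.** *Let $\Pi$ be the prior (4), let $f\in\mathcal F$, and put $N_\delta=(\Lambda/\delta)^{1/r}$. As $\delta\to0$,*
$$
\frac{1-o(1)}{u}\le\frac{-\log\Pi(\|\eta-f\|\le\delta)}{N_\delta\log N_\delta}\le\frac{1+o(1)}{m}.
$$

Let $\hat\eta_n$ be the posterior mean in model (1), where $n$ may be any positive real number. Define its averaged risk by
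$$
\mathcal R_n(f)=\frac1n\int_0^n\mathbb E_f\|\hat\eta_t-f\|^2\,dt .
$$

**Theorem 5.** *Let $\Pi$ be the prior (4), let $f\in\mathcal F$, and put*
$$
\varrho_n(v)=(2r+1)\,\Lambda^{\tau}\left(\frac{\sigma^2\log n}{r(2r+1)\,v\,n}\right)^{2r/(2r+1)} .
$$
*Then $(1-o(1))\varrho_n(u)\le\mathcal R_n(f)\le(1+o(1))\varrho_n(m)$. In particular, $\mathcal R_n(f)\sim\varrho_n(m)$ if $s=0$, or if $k$ is odd and $s=1$.*

The worth of an atom thus acts as a multiplier of the sample size, and the hyperparameters do not appear in the limit. The logarithmic factor is present at every $f\in\mathcal F$.

## 4 Example: the Bumps function

The Bumps function of Donoho and Johnstone (1994) is a positive combination of translates and dilates of $(1+|x|)^{-4}$. Its even derivatives are positive away from the peaks, so $u=m$ for every odd $k$. Park, Oh and Lee (2021) fit it with $S=\{1\}$. For this degree, $\Lambda=720^{-1/2}\big(\int|g|^{2/5}\big)^{5/2}$, and
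$$
E_J(f)\sim\frac{\Lambda}{4J^2},\qquad -\log\Pi(\|\eta-f\|\le\delta)\sim\frac14\Big(\frac\Lambda\delta\Big)^{1/2}\log\frac1\delta,\qquad \mathcal R_n(f)\sim5\Lambda^{2/5}\Big(\frac{\sigma^2\log n}{20\,n}\Big)^{4/5}.
$$

## 5 Conclusions

The parsimony of the LABS system can be measured exactly. When $f^{(k+1)}$ keeps its sign, one integer governs the approximation error, the prior mass and the averaged risk.

Several questions remain. When $u>m$, our bounds on the worth do not determine it for each individual function. We do not know the worth when all degrees up to $k$ are admitted. Theorems 4 and 5 treat one degree and fixed hyperparameters. Theorem 5 concerns the white noise model and the risk averaged over $n$, and we have not proved the corresponding limit without averaging.

## Appendix A. Proof of Theorems 1–5

### A.1 A lower bound for the error

We call $M$ a *monospline with at most $N$ knots* if $M^{(r)}=dx-\alpha$ on $(0,1)$, where $\alpha\ge0$ is a measure carried by at most $N$ points. The first lemma says that knots of the wrong sign are useless. It belongs to the classical family of comparison theorems for monosplines and uses their method of counting zeros; see Pinkus (1981) and Zhensykbaev (1981). We prove the weighted form that we need.

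**Lemma 6.** *Let $e^{(r)}=dx+\mu-\alpha$ on $(0,1)$, where $\mu\ge0$ is a finite measure and $\alpha\ge0$ is carried by at most $N$ points. Let $\omega$ be measurable and bounded between two positive constants. Then $\int\omega M^2\le\int\omega e^2$ for some monospline $M$ with at most $N$ knots.*

**Proof.** Let $r=1$. On each of the intervals $I_j$ cut out by the support of $\alpha$, the function $e(x)-x$ is nondecreasing. Hence $|e(x)|\ge|x-y_j|$ there for some $y_j\in\bar I_j$. Take $M=x-y_j$ on $I_j$.

Let $r\ge2$. Minimize $\int\omega e^2$ over all functions of the stated form whose $\mu$ has mass at most that of the given one. A minimizing sequence has a subsequence along which $e$ converges weakly in $L_2$ and $\mu$ converges vaguely. The positive measures $\alpha$ then converge as distributions, and their limit is carried by at most $N$ points. So a minimizer $e$ exists.

After cancelling common mass, we have $\alpha=\sum_{i=1}^qa_i\delta_{t_i}$ with $q\le N$, $a_i>0$, distinct $t_i$, and $\mu\{t_i\}=0$. The function $e^{(r-1)}$ is strictly increasing on each of $q+1$ intervals, so it has at most $2q+1$ sign changes. Integrating $r-1$ times shows that $e$ has at most $r+2q$ zeros.

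Put $\varphi(t)=\int\omega eT_t$. Then $\varphi\in C^{r-1}$ and $\varphi^{(r)}=(-1)^r\omega e$. Varying the polynomial part of $e$ shows that $\varphi$ has an $r$-fold zero at $0$, and it has one at $1$ by definition. Varying $a_i$ and $t_i$ gives $\varphi(t_i)=\varphi'(t_i)=0$. By Rolle's theorem, $\varphi^{(r-1)}$ has at least $r+2q+1$ distinct zeros. The function $e$ vanishes strictly between any two of them, which accounts for all its zeros.

It follows that $\varphi$ has no further zero. It also does not change sign at any $t_i$. For $r\ge3$, a change of sign would make $t_i$ a triple zero and produce another zero of $e$. For $r=2$, the count gives $e(t_i)\ne0$, so $\varphi$ is convex or concave near $t_i$. Since
$$
0<\int\omega e^2=\int\varphi\,dx+\int\varphi\,d\mu,
$$
we have $\varphi>0$ on $(0,1)\setminus\{t_1,\dots,t_q\}$.

Replacing $\mu$ by $(1-\theta)\mu$ changes $\int\omega e^2$ at the rate $-2\int\varphi\,d\mu$ at $\theta=0$. Minimality forces $\mu=0$. ∎

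Fix $f\in\mathcal F$, and consider a function written as
$$
\eta=\sum_ia_iT_{t_i}+\sum_jb_jT'_{y_j}+P,
$$
where $P$ is a piecewise polynomial. The terms $b_jT'_{y_j}$, allowed only for $k\ge1$, are called *dipoles*. The knot $t_i$ is *useful* if $a_ig(t_i)>0$. The *price* of the representation is the number of useful knots, plus the number of dipoles, plus $m$ times the number of breaks of $P$.

**Lemma 7.** *Along any sequence $N\to\infty$, let $\eta_N$ have price at most $N$, and let $D_N\subset[0,1]$ have measure $|D_N|\to0$. Then*
$$
\liminf N^r\|(f-\eta_N)1_{D_N^c}\|\ge\Lambda .
$$

**Proof.** *Step 1.* We first show that $\liminf N^r\|M_N1_{D_N^c}\|\ge C_r$ for monosplines $M_N$ with at most $N$ knots. We may assume that $\|M_N1_{D_N^c}\|\le C_rN^{-r}$.

Divide $[0,1]$ into $N$ equal intervals. Fix $K\ge1$, and call an interval good if $|M_N|\le KN^{-r}$ at one of its points. By Chebyshev's inequality, at most $(|D_N|+C_r^2K^{-2})N$ intervals are not good.

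Suppose that an interval $I$ has $2r$ consecutive good neighbours on each side. Choose such points $y_1<\dots<y_r$ in every second interval to its left, and $y_{r+1}$ in the second interval to its right. Every divided difference of $M_N$ of order $r$ is at most $1/r!$. For $x\in I$, the nodes $y_1,\dots,y_r,x$ give an upper bound for $M_N(x)$, and the nodes $y_2,\dots,y_r,x,y_{r+1}$ give a lower bound. Thus $|M_N|\le cKN^{-r}$ on $I$, with $c$ depending only on $r$.

At most $\theta N$ intervals remain, where $\theta=4r(|D_N|+C_r^2K^{-2}+N^{-1})$. On each of them replace $M_N$ by $(x-a)^r/r!$, where $a$ is its left endpoint. This adds at most $2r\theta N$ knots, counted with multiplicity. Therefore
$$
F_{\lceil N(1+2r\theta)\rceil}(x^r/r!)^2\le\|M_N1_{D_N^c}\|^2+(c^2K^2|D_N|+\theta)N^{-2r}.
$$
Apply (5), and let $N\to\infty$ and then $K\to\infty$.

*Step 2.* Apply Lemma 6 with $\omega=1_{D_N^c}+\vartheta$ and let $\vartheta\downarrow0$. The bound of Step 1 then holds for all functions $e$ of the form in that lemma.

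*Step 3.* Choose finitely many disjoint closed intervals $I_j$ inside the smooth pieces of $f$, with $|g|\ge\gamma_j>0$ on $I_j$.

A break at $t$ contributes a term $\sum_{l\le l_0}c_lT_t^{(l)}$, where $l_0\le k$ and $c_{l_0}\ne0$. Replace the derivatives by difference quotients with a small step. This changes the function arbitrarily little in $L_2$. It produces $l_0+1$ knots, whose weights alternate in sign because the highest difference dominates. If $t$ is interior to some $I_j$, at most $\lceil r/2\rceil\le m$ of these knots are useful. In the same way a dipole produces at most one useful knot. So we may assume that $\eta_N$ has only simple knots inside $I_j$, of which $N_j$ are useful, with $\sum N_j\le N$.

Pass to a subsequence that realizes the lower limit and along which $N_j/N\to\nu_j$. Apply Step 2 to $\operatorname{sgn}(g)(f-\eta_N)/\gamma_j$, rescaled from $I_j$ to $[0,1]$. For every $\vartheta>0$ this gives
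$$
\liminf N^{2r}\|(f-\eta_N)1_{D_N^c}\|^2\ge C_r^2\sum_j\frac{(\gamma_j^\tau|I_j|)^{2r+1}}{(\nu_j+\vartheta)^{2r}}\ge C_r^2\,\frac{\big(\sum_j\gamma_j^\tau|I_j|\big)^{2r+1}}{\big(\sum_j(\nu_j+\vartheta)\big)^{2r}},
$$
by Hölder's inequality. Let $\vartheta\downarrow0$, use $\sum\nu_j\le1$, and let $\sum\gamma_j^\tau|I_j|$ approach $\int|g|^\tau$. ∎

### A.2 A construction with large prior probability

For an interval $Q$, let $d_Q$ denote the $L_2(Q)$ distance to the polynomials of degree at most $k$. If $e^{(r)}$ has total variation $V$ in the interior of $Q$, Taylor's formula gives
$$
d_Q(e)\le V|Q|^{r-1/2}. \tag{6}
$$

A *block* is an interval $Q$ within a smooth piece of $f$, divided into $L$ *steps* of length $h$. The midpoints of the steps are its *sites*. Let $0<\vartheta<1/2$, and suppose that $|g-\gamma|\le\vartheta$ inside $Q$. Suppose also that the knots of a spline $\eta$ inside $Q$ consist of one knot within $\vartheta h$ of each site, with weight within $\vartheta h$ of $\gamma h$. Then
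$$
d_Q(f-\eta)\le\big(C_r|\gamma|+K_L\sqrt\vartheta\big)h^r|Q|^{1/2}, \tag{7}
$$
where $K_L$ depends only on $L$, $k$ and $\sup|g|$.

Indeed, by Parseval's identity the periodic mean-zero solution of $e^{(r)}=1-\sum_{j\in\mathbb Z}\delta_j$ has norm $C_r$ on a period. This gives (7) for $\vartheta=0$. The perturbations are bounded by (6) and by $\|T_t-T_{t'}\|_{L_2(Q)}\le|Q|^k|t-t'|^{1/2}$ for $t,t'\in Q$.

**Lemma 8.** *Let $f\in\mathcal F$ and $0<\varepsilon<1/2$. There is a constant $c$ such that, for each large $N$, there is a $J_0\le(1+2\varepsilon)N/m$ with the following property. With probability at least $e^{-cN}N^{-J_0}$, the sum $\eta_0$ of $J_0$ independent atoms drawn as in (4) satisfies $|\eta_0|\le c$ and*
$$
\|f-\eta_0-P\|\le(\Lambda+\varepsilon)N^{-r}
$$
*for some piecewise polynomial $P$ with at most $4\varepsilon N$ pieces.*

**Proof.** The constants $L,\vartheta,H,\lambda$ below are chosen in this order and do not depend on $N$.

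*Step 1: sites.* Put $\rho=\varepsilon+|g|^\tau/\int|g|^\tau$. Then $\int\rho=1+\varepsilon$ and $C_r^2\int g^2\rho^{-2r}\le\Lambda^2$. Take $L=\lceil2/\varepsilon\rceil$, and take $\vartheta$ with $K_L\sqrt\vartheta\,\varepsilon^{-r}\le\varepsilon/4$.

Cut the smooth pieces of $f$ into segments $R$ of length less than $1/2$. Let $\gamma_R$ and $\rho_R$ be the values of $g$ and $\rho$ at the midpoint of $R$. Make the segments so short that $|g-\gamma_R|\le\vartheta$ inside $R$ and
$$
\sum_R\rho_R|R|<1+2\varepsilon,\qquad C_r\Big(\sum_R\gamma_R^2\rho_R^{-2r}|R|\Big)^{1/2}\le\Lambda+\frac\varepsilon4 .
$$
Divide $R$ into $mH$ equal *windows*. Divide each window into $q=q_R$ steps of length $h=h_R$, where $L$ divides $q$ and $Nh\rho_R\to1$. Group the steps into blocks. There are at most $\varepsilon N$ blocks in all.

*Step 2: an atom with $m$ equal weights.* For $x$ in the closed first $m$th of $R$, put $x_i=x+(i-1)|R|/m$ for $1\le i\le m$. Let $A(y)=\prod_i(y-x_i)$ if $k$ is odd. If $k$ is even, include a further factor $y-z$, with $z\in(0,1)\setminus\bar R$ fixed.

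Let $\tilde A$ be the polynomial of degree at most $m-1$ with $\tilde A(x_i)=1/A'(x_i)$. These values alternate in sign, so $\tilde A$ has one simple zero in each $(x_i,x_{i+1})$. Hence $A\tilde A$ has degree $k+2$ and $k+2$ simple zeros, and its derivative equals $1$ at every $x_i$.

Take these zeros as knots. By (2), there is a coefficient $b(x)$ for which all the $x_i$ have weight $1$. We call the $x_i$ *working knots* and the others *auxiliary knots*. The knots and $b(x)$ are continuous in $x$.

*Step 3: the event.* For the midpoint $x$ of each of the first $H$ windows of $R$, set aside $q$ atoms. This uses $J_0=\sum_RHq_R\le(1+2\varepsilon)N/m$ atoms. Require the following of each such family.

- For each $i$, the $i$th working knots of the $q$ atoms lie within $\vartheta h$ of the $q$ sites of the window centred at $x_i$, one for each site, in any order.
- Every auxiliary knot lies within $\lambda$ of its position in Step 2.
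- Every coefficient lies within $\lambda h$ of $\gamma_Rh\,b(x)$.

Take $H$ large and $\lambda$ small. By uniform continuity, all working weights then lie within $\vartheta h$ of $\gamma_Rh$. All weights and coefficients are $O(h)$, uniformly in small $\lambda$, so $\eta_0$ is bounded.

For one family the probability is at least
$$
\big(q!\,(2\vartheta h)^q\big)^m\big(c'\lambda^{k+3-m}h\big)^q
$$
for a constant $c'>0$. We have $q!\,h^q\ge(qh/e)^q$, and $qh$ is the fixed length of a window. So this probability is at least $e^{-O(N)}N^{-q}$. The number of families is fixed, and the stated probability follows.

*Step 4: the error.* Use (2) to write $\eta_0=\eta_w+\eta_a$, according to working and auxiliary knots. By (7) and Step 1, $f-\eta_w$ is within $(\Lambda+\varepsilon/2+o(1))N^{-r}$ of a piecewise polynomial on the blocks.

The measure $\eta_a^{(r)}$ has total variation at most $V$ and is carried by $n_0$ intervals of length $2\lambda$. Neither $V$ nor $n_0$ depends on $\lambda$ or $N$. Divide each of these intervals into $\lceil\varepsilon N/n_0\rceil$ equal parts. Add at most $\varepsilon N$ further breaks, so that each open piece carries variation at most $V/(\varepsilon N)$. By (6), the squared distance from $\eta_a$ to the piecewise polynomials on this partition is at most
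$$
\frac{V^2}{\varepsilon N}\Big(\frac{2\lambda n_0}{\varepsilon N}\Big)^{2r-1}.
$$
For small $\lambda$ this is at most $(\varepsilon/4)^2N^{-2r}$. The common refinement of the two partitions has at most $3\varepsilon N+O(1)$ pieces. ∎

### A.3 Proof of Theorem 1

The function $\eta_0+P$ of Lemma 8 is a sum of at most $\big((1+2\varepsilon)/m+4r\varepsilon\big)N$ atoms. Letting $\varepsilon\downarrow0$ gives $\underline G\ge m$.

For the upper bound we may assume, by (3), that each atom has distinct knots. Suppose that an atom has $v$ useful knots. Among the $v-1$ consecutive pairs of them, at most $s$ have weights of opposite signs. Since the weights in (2) alternate, each of the other pairs encloses a further knot. Hence $v+(v-1-s)\le k+2$. Together with $v\le k+2$, this gives $v\le u$.

A sum of $J$ atoms therefore has price at most $uJ$, and Lemma 7 gives $\overline G\le u$. ∎

### A.4 Proof of Theorem 2

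Let $U$ consist of $0,1,\dots,s$ and of those numbers $s+2,s+4,\dots$ that are at most $r$. Then $|U|=u$, and the sequence $((-1)^i)_{i\in U}$ has $s$ sign changes. Starting from distinct interior knots, solve
$$
\xi_i'(t)=|w_i(\xi(t))|^{-2/(2r-1)}\quad(i\in U),\qquad \xi_i'(t)=0\quad(i\notin U)
$$
for $0\le t\le\theta$. Take $\theta$ so small that the ranges of the $\xi_i$ are disjoint subsets of $(0,1)$, and put $f=\int_0^\theta B_k(\cdot;\xi(t))\,dt$.

By (2), $f\in\mathcal F$, with $g(\xi_i(t))=w_i(\xi(t))/\xi_i'(t)$ for $i\in U$ and $g=0$ elsewhere. So $g$ has $s$ sign changes. Moreover $|g(\xi_i)|^\tau\xi_i'=1$ for $i\in U$, whence $\Lambda^2=C_r^2(u\theta)^{2r+1}$.

Fix $L$, and let $\eta_0$ be the midpoint sum for the integral with $J_0$ terms, where $L$ divides $J_0$. For $i\in U$, take as blocks the images under $\xi_i$ of groups of $L$ consecutive time steps. Then (7) applies with $\vartheta\to0$ as $J_0\to\infty$. Outside the blocks, $f-\eta_0$ is a piecewise polynomial with a bounded number of pieces. Thus $J_0(1+ru/L)+O(1)$ atoms achieve a squared error of at most
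$$
(1+o(1))\,C_r^2\sum_{i\in U}\int_0^\theta g(\xi_i)^2\Big(\frac{\theta\xi_i'}{J_0}\Big)^{2r}\xi_i'\,dt=(1+o(1))\,\Lambda^2(uJ_0)^{-2r}.
$$
Letting $L\to\infty$ gives $\underline G\ge u$, and Theorem 1 gives $\overline G\le u$. ∎

### A.5 Proof of Theorem 3

An atom of degree $k-1$ with distinct knots is a sum of $k+1$ dipoles. The upper bound therefore follows from Lemma 7, as in Section A.3.

For the lower bound, let $k\ge5$ and $v=m-1=\lfloor(k+1)/2\rfloor$. Given a distribution $\mu=\delta_0+\sum_{j=1}^bc_j\delta'_{t_j}$ on $\mathbb R/\mathbb Z$, define
$$
\hat\mu(\nu)=1+2\pi i\nu\sum_jc_je^{-2\pi i\nu t_j},\qquad \Theta^{-2r}=\frac1{\zeta(2r)}\sum_{\nu\ge1}\frac{|\hat\mu(\nu)|^2}{\nu^{2r}} .
$$
We claim that
$$
\underline G\ge\Theta\Big/\Big(\frac1m+\frac b{2v}\Big). \tag{8}
$$

The periodic mean-zero solution of $e^{(r)}=1-\mu$ has norm $C_r\Theta^{-r}$. The same holds for the mirror image of $\mu$, in which $c_j$ and $t_j$ change sign. Repeat the construction of Lemma 8, aiming alternately at $\mu$ and at its mirror image in consecutive blocks. Each pattern is scaled to period $h$, multiplied by $\gamma_R$, and placed with its point masses at the sites.

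The simple knots are supplied as before. In addition, each step needs $b$ dipoles. The dipole of type $j$ has weight $\pm\gamma_Rh^2c_j$, with a sign that alternates from block to block. If these weights are attained to within $\vartheta h^2$, then (7) holds with $C_r\Theta^{-r}$ in place of $C_r$, and with $K_L$ depending also on $b$.

To supply the dipoles, let $v$ divide $H$. Split the windows of $R$ into groups of $v$, with centres $x_1,\dots,x_v$ spaced by $|R|/v$. Put $A_i=\prod_{l\ne i}(x_i-x_l)^2$, multiplied by $|x_i-z|$ if $k$ is even.

Fix a type $j$ with nonzero weight. In window $i$, pair each positive dipole of this type with the corresponding negative one $2\lfloor\sqrt N/A_i\rfloor+1$ blocks to its right. All but $O(\sqrt N)$ dipoles are paired within the window. The distance within a pair is
$$
d_i=(1+o(1))\,2Lh\sqrt N/A_i .
$$

Take one pair from each of the $v$ windows, and add $z$ if $k$ is even. This gives the $k+1$ knots of an atom of degree $k-1$. By (2) in that degree, the two weights in pair $i$ have absolute values proportional to $(1+O(1/H))/(d_iA_i)$. Their signs alternate along the $2v$ paired knots. Since $d_iA_i$ is asymptotically independent of $i$, a suitable coefficient attains all $2v$ weights to within $\vartheta h^2$ when $H$ and $N$ are large.

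The $O(\sqrt N)$ leftover dipoles are supplied by $P$, and the dipoles at the points $z$ are cancelled by $P$. In total, $\big(1/m+b/(2v)+O(\varepsilon)\big)N$ atoms give an error of at most $(\Lambda\Theta^{-r}+\varepsilon)N^{-r}$. This proves (8).

*First pattern.* Take $b=1$, $t_1=1/4$ and $c_1=-1/(2\pi)$. Then $\hat\mu(1)=0$, $|\hat\mu(2)|^2=5$ and $|\hat\mu(\nu)|\le1+\nu$. Since $r\ge6$,
$$
(2/\Theta)^{2r}\le5+\sum_{\nu\ge3}(1+\nu)^2(2/\nu)^{12}<5.2 ,
$$
so $\Theta>1.74$. Since $m\ge4$, (8) gives $\underline G\ge1.74\,m\,\frac{2m-2}{3m-2}\ge1.04\,m$.

*Second pattern.* Take $b=k$. A finite positive measure on the circle with infinite support has a $k$-point quadrature rule with positive weights that is exact for trigonometric polynomials of degree less than $k$. This is the Szegő rule (Jones, Njåstad and Thron, 1989). Let $t_j$ and $c_j$ be its nodes and weights for the measure $x\,dx$ on $[0,1)$.

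For $\nu\ge1$ we have $\int_0^1xe^{-2\pi i\nu x}dx=-1/(2\pi i\nu)$. Hence $\hat\mu(\nu)=0$ for $1\le\nu<k$. Since $\sum c_j=1/2$, we also have $|\hat\mu(\nu)|\le(1+\pi)\nu$. Therefore
$$
\Theta^{-2r}\le(1+\pi)^2\sum_{\nu\ge k}\nu^{-2k}\le36\,k^{-2k},
$$
that is, $\Theta\ge k(6k)^{-1/r}$. As $2v\ge k$ and $2m\ge k$, (8) gives
$$
\underline G\ge\frac{k^2}{k+2}(6k)^{-1/r}\ge(k-2)\Big(1-\frac{\log(6k)}{r}\Big)\ge k-\log k-4 .\qquad∎
$$

### A.6 Proof of Theorem 4

Under (4), $J$ is negative binomial. So $\Pi(J=j)\ge e^{-O(j)}$ for $j\ge1$, and $J$ has a finite exponential moment.

*Lower bound for the prior mass.* In Lemma 8 we may replace $P$ by the $L_2$ projection of $f-\eta_0$ onto the piecewise polynomials with the same breaks. Then $P$ is bounded uniformly in $N$. It is a sum of $J_1=r\lfloor4\varepsilon N\rfloor$ atoms with bounded coefficients, some of which may be zero.

Condition on $J=J_0+J_1$ and on the first $J_0$ atoms. Require each remaining atom to match its counterpart in $P$ to within $N^{-2r-4}$ in the knots and $N^{-r-2}$ in the coefficient. For large $N$ this has probability at least $N^{-K_0J_1}$, where $K_0$ depends only on $k$. By (3), it adds $O(N^{-r-1})$ to the error. Hence
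$$
-\log\Pi\big(\|\eta-f\|\le(\Lambda+2\varepsilon)N^{-r}\big)\le\Big(\frac{1+2\varepsilon}m+4rK_0\varepsilon+o(1)\Big)N\log N .
$$
Letting $\varepsilon\downarrow0$ proves the second inequality of Theorem 4.

*Upper bound for the prior mass.* We prove a stronger statement, which is needed for Theorem 5. Divide $[0,1]$ into *cells* $I$ of length $h=1/\lceil N\sqrt{\log N}\rceil$, with midpoints $x_I$. Fix a smooth function $\psi$ supported in $(-3/2,3/2)$ with $\psi(y)=y$ for $|y|\le1/2$, and put $\psi_I(x)=h\psi((x-x_I)/h)$.

Let $\mathcal V_N\subset L_2[0,1]$ be spanned by the functions $f1_I$, $\psi_I^{(r)}$ and $x^j1_I$ for $0\le j\le k$, over all cells $I$. Its dimension is $O(N\sqrt{\log N})$. Let $\mathsf P_N$ be the orthogonal projection onto $\mathcal V_N$. Since $\mathsf P_N$ is a contraction, the following lemma with $a=1$ and $N=\lfloor N_\delta\rfloor$ completes the proof of Theorem 4.

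**Lemma 9.** *For each fixed $a>0$, the event $\mathcal E=\{\|\mathsf P_N(\eta-f)\|\le\Lambda(aN)^{-r}\}$ satisfies*
$$
-\log\Pi(\mathcal E)\ge(1-o(1))\,\frac au\,N\log N .
$$

The proof weighs two costs. A small coefficient is unlikely under the prior, while a large coefficient forces the knots of its atom to be placed accurately.

**Proof.** Fix $0<\varepsilon<1/2$, and put $t_0=N^{-1+\varepsilon}$ and $t_1=N^{-\varepsilon}$. Let $\mathcal H$ be the $\sigma$-field generated by $J$, the coefficients, and the cell of each knot.

*Step 1: sizes and selected knots.* For an atom, put $\Delta=\prod_{i=1}^r(\xi_i-\xi_{i-1})$. Let $\hat d_i$ be $h$ plus the distance between the midpoints of the cells of $\xi_{i-1}$ and $\xi_i$. Then $\hat d_i-2h\le\xi_i-\xi_{i-1}\le\hat d_i\le1$. Define the *size* of the atom, and of each of its knots, by
$$
Z=\min(1,|\beta|)\prod_{i=1}^r\hat d_i .
$$
The coefficient and the gaps have a bounded joint density. Hence $\mathbb EZ^{-(1-\varepsilon)}\le K$, where $K$ does not depend on $N$.

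If $Z\ge t_0$ and $N$ is large, then the knots of the atom lie in different cells and $\Delta\ge2^{-r}t_0$. Given $\mathcal H$, these knots are independent and uniform in their cells.

Go through the knots of size at least $t_0$ in decreasing order of size, breaking ties by their labels. Select a knot unless its cell is within two cells of the cell of a knot already selected. The selection is $\mathcal H$-measurable. For $t\ge t_0$, let $n_1(t)$ be the number of atoms of size less than $t$, and let $n_2(t)$ be the number of selected knots of size at least $t$.

*Step 2: a counting inequality.* We claim that for large $N$, on $\mathcal E$,
$$
n_1(t)+n_2(t)\ge(1-\varepsilon)\,aN/u\qquad\text{for all }t\ge t_0. \tag{9}
$$
Suppose that this fails along a sequence of $N$. Every knot of size at least $t$ lies in the five-cell neighbourhood of a selected knot of size at least $t$. Let $D_N$ be the union of these $n_2(t)$ neighbourhoods and of the cells that contain knots of size less than $t$. Then $|D_N|=O(Nh)\to0$.

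Outside $D_N$, the sum of the atoms of size at least $t$ agrees with a piecewise polynomial that has at most $n_2(t)$ breaks. So $\eta$ agrees there with a function of price at most
$$
u\,n_1(t)+m\,n_2(t)\le(1-\varepsilon)aN .
$$
The cells outside $D_N$ contain no knots, and hence $(\eta-f)1_{D_N^c}\in\mathcal V_N$. Pairing $\eta-f$ with this function and using Lemma 7, we obtain
$$
\|\mathsf P_N(\eta-f)\|\ge\|(\eta-f)1_{D_N^c}\|\ge(1-o(1))\,\Lambda\big((1-\varepsilon)aN\big)^{-r}.
$$
This contradicts the definition of $\mathcal E$ and proves (9).

*Step 3: the cost of the selected knots.* By (2), the logarithmic derivative of $w_i$ with respect to $\xi_j$ is bounded in absolute value by $(r+1)/\Delta$ if $i=j$, and by $2/|\xi_i-\xi_j|$ otherwise. For $i\ne j$ we also have
$$
\frac{|w_i|}{|w_j|\,|\xi_i-\xi_j|}=\frac{\prod_{l\ne i,j}|\xi_l-\xi_j|}{\prod_{l\ne i}|\xi_l-\xi_i|}\le\frac1\Delta .
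$$
Consequently, for all $i$ and $j$,
$$
|\partial w_i/\partial\xi_j|\le(r+1)|w_j|/\Delta . \tag{10}
$$

Condition on $\mathcal H$ and on all unselected knots. The vector $y$ of the $d$ selected knots is then uniform on a product of cells $I_1\times\dots\times I_d$. Let $Z_\nu$ be the size of the $\nu$th selected knot and $a_\nu(y)$ its weight. This weight has constant sign, and $|a_\nu(y)|\ge Z_\nu$ because $|w_i|\ge1$.

Suppose that $y$ and $y'$ both give functions in $\mathcal E$. Put $\Psi=\sum_\nu\epsilon_\nu\psi_{I_\nu}$, where $\epsilon_\nu$ is the sign of $a_\nu\cdot(y'_\nu-y_\nu)$. The summands have disjoint supports. So $\Psi=O(h)$, $\Psi^{(r)}=O(h^{1-r})$, and $\Psi'=\epsilon_\nu$ on $I_\nu$. Regard
$$
\Phi=(-1)^r\int_0^1\eta\,\Psi^{(r)}=\sum_l\sum_i\beta_lw_i(\xi_l)\Psi(\xi_{l,i})
$$
as a function of the selected knots. There are no boundary terms, since the atoms vanish outside $[0,1]$.

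By (10), $\partial\Phi/\partial y_\nu=a_\nu\cdot(\epsilon_\nu+O(h/t_0))$ throughout the product of cells, and $h/t_0\to0$. Integrate from $y$ to $y'$ and use $\Psi^{(r)}\in\mathcal V_N$. This gives
$$
\frac12\sum_\nu Z_\nu|y'_\nu-y_\nu|\le\Phi(y')-\Phi(y)\le2\Lambda(aN)^{-r}\|\Psi^{(r)}\| .
$$
Thus $\sum_\nu Z_\nu|y_\nu'-y_\nu|/h\le K_N$, where $K_N=O((\log N)^{r/2})$ is deterministic.

The admissible vectors therefore lie in one weighted $\ell_1$ ball. Using its volume, together with $1/d!\le e^NN^{-d}$ and $2K_N/N\le t_0$, we get
$$
\Pi(\mathcal E\mid\mathcal H)\le\frac{(2K_N)^d}{d!\prod_\nu Z_\nu}\le e^{N-X_2},\qquad X_2=\sum_{\nu=1}^d\log\frac{Z_\nu}{t_0}\ge0 . \tag{11}
$$

*Step 4: adding the two costs.* Let $X_1=\sum\log^+(t_1/Z)$, where the sum runs over all atoms. On $\mathcal E$, (9) gives
$$
X_1+X_2\ge\int_{t_0}^{t_1}\big(n_1(t)+n_2(t)\big)\frac{dt}t\ge x_N:=(1-\varepsilon)(1-2\varepsilon)\frac auN\log N .
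$$
Both $X_1$ and $X_2$ are $\mathcal H$-measurable. Hence (11) implies
$$
\Pi(\mathcal E)\le\mathbb E\big[e^{N-X_2}1\{X_1+X_2\ge x_N\}\big]\le e^{N-(1-\varepsilon)x_N}\,\mathbb Ee^{(1-\varepsilon)X_1}.
$$
The atoms are independent given $J$. By Step 1 and the exponential moment of $J$,
$$
\mathbb Ee^{(1-\varepsilon)X_1}\le\mathbb E(1+Kt_1^{1-\varepsilon})^J\to1 .
$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.7 Proof of Theorem 5

Replacing $n$ by $n/\sigma^2$, we may assume that $\sigma=1$. Write $W(e)=\int e\,dW$. The Kullback–Leibler divergence of the law of $Y$ under $f$ from its marginal law under $\Pi$ is
$$
\mathrm{KL}_n=-\mathbb E\log\int\exp\Big\{\sqrt n\,W(\eta-f)-\frac n2\|\eta-f\|^2\Big\}\,\Pi(d\eta).
$$
We use the mismatched estimation identity of Verdú (2010), in the continuous-time form of Weissman (2010), with the true signal law equal to the point mass at $f$. It states that, if $\int\|\eta\|^2\,\Pi(d\eta)<\infty$, then
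$$
\int_0^n\mathbb E_f\|\hat\eta_t-f\|^2\,dt=2\,\mathrm{KL}_n . \tag{12}
$$
The moment condition holds because $\|\eta\|\le\sum_l|\beta_l|$.

Choose integers $N=N(n)$ with $nN^{-2r}\sim N\log N$, and put
$$
\kappa(v)=\min_{a>0}\Big\{\frac{\Lambda^2}{2a^{2r}}+\frac av\Big\}=\frac{2r+1}2\,\Lambda^\tau(rv)^{-2r/(2r+1)} .
$$
We show that
$$
\kappa(u)-o(1)\le\frac{\mathrm{KL}_n}{N\log N}\le\kappa(m)+o(1). \tag{13}
$$

For the upper bound, restrict the integral to a ball and apply Jensen's inequality. This gives $\mathrm{KL}_n\le n\delta^2/2-\log\Pi(\|\eta-f\|\le\delta)$. Take $\delta=\Lambda(aN)^{-r}$, apply Theorem 4, and minimize over $a$.

For the lower bound, put $e_\eta=\mathsf P_N(\eta-f)$. Condition on the restriction of $W$ to $\mathcal V_N$. The part of the likelihood ratio that belongs to the orthogonal complement has conditional mean one. Jensen's inequality therefore gives
$$
\mathrm{KL}_n\ge-\mathbb E\log\int\exp\Big\{\sqrt n\,W(e_\eta)-\frac n2\|e_\eta\|^2\Big\}\,\Pi(d\eta).
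$$
Let $\chi$ be the norm of $W$ as a functional on $\mathcal V_N$, so that $\mathbb E\chi^2=\dim\mathcal V_N=o(N\log N)$. For fixed $\varepsilon\in(0,1)$ we have $\sqrt n\,W(e_\eta)\le\varepsilon n\|e_\eta\|^2/2+\chi^2/(2\varepsilon)$. Hence
$$
\mathrm{KL}_n\ge-\log\int\exp\Big\{-\frac{(1-\varepsilon)n}2\|e_\eta\|^2\Big\}\,\Pi(d\eta)-o(N\log N).
$$

Define $A\in(0,\infty]$ by $\|e_\eta\|=\Lambda(AN)^{-r}$, and fix an integer $j_0$ with $j_0\varepsilon/u\ge\kappa(u)$. For $0\le j<j_0$, Lemma 9 bounds the integral over $\{j\varepsilon\le A<(j+1)\varepsilon\}$ by
$$
\exp\Big\{-N\log N\Big[\frac{(1-\varepsilon)\Lambda^2}{2((j+1)\varepsilon)^{2r}}+\frac{j\varepsilon}u-o(1)\Big]\Big\},
$$
where for $j=0$ we simply bound the prior mass by one. The bracket is at least $(1-\varepsilon)\kappa(u)-\varepsilon-o(1)$. By the same lemma, the set $\{A\ge j_0\varepsilon\}$ has prior mass at most $\exp\{-(\kappa(u)-o(1))N\log N\}$. Adding these finitely many bounds and letting $\varepsilon\downarrow0$ proves (13).

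Finally, $\log N\sim(\log n)/(2r+1)$, so
$$
\frac{N\log N}n\sim N^{-2r}\sim\Big(\frac{\log n}{(2r+1)n}\Big)^{2r/(2r+1)} .
$$
Thus $2\kappa(v)N\log N/n\sim\varrho_n(v)$, and the theorem follows from (12) and (13). ∎
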